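# A Sharp Threshold for Approximate Loose Saddle Points of Lipschitz Multifunctions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine how much of the loose saddle point theorem of Georgiev and Tanaka [G-T, Theorem 4.7] survives when compactness is dropped, or when the point has to be computed. We work with Lipschitz convex-concave multifunctions with compact images, defined on closed convex subsets of the unit ball of a Hilbert space. The answer is governed by the width $\delta$ of the images, measured along an interior direction of the ordering cone (Theorem 4.3).

- For every $\eta>0$ there is a loose saddle point with error $\delta+\eta$. It can be found with a number of first-order queries that does not depend on the dimension.
- For every $\varepsilon\in(0,1)$ there is an example on the infinite-dimensional ball which has no loose saddle point with error $(1-\varepsilon)\delta$.
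- On the ball of $\mathbf R^d$ exact loose saddle points exist, but reaching the error $(1-\varepsilon)\delta$ takes $e^{\Omega(d)}$ local queries in the worst case, even for randomized algorithms. The Lipschitz constant of the examples and the rate in the exponent depend on $\varepsilon$, but not on $d$.

The same threshold holds for the two-function minimax inequality of Fan [F] and Simons [S], which is the scalar case of [G-T, Theorem 3.3]. There $\delta$ bounds the difference of the two functions. All our examples come from one construction, in which the Ky Fan type inequality of mixed kind [G-T, Proposition 2.1] fails on a bounded noncompact set by almost the whole range of the functions.

Loose saddle points were studied earlier in [L-V] and [K-K]. The results closest to ours concern fixed points. Noncompact closed convex subsets of Banach spaces admit Lipschitz self-maps without approximate fixed points ([B-S], [L-S]). Finding approximate fixed points in $\mathbf R^d$ takes exponentially many queries ([H-P-V], [B]), and Rubinstein [R, Section 4.2] proved this for randomized algorithms, the Euclidean norm and a small constant error. Through an imitation game, these theorems give our negative statements on loose saddle points with some small multiple of $\delta$ in place of $(1-\varepsilon)\delta$. For PPAD-completeness of concave games see [P-V-Z], and for nonconvex-nonconcave problems at inverse polynomial accuracy see [B-C-C-H]. Our contribution is the exact constant, of which we know no earlier determination.

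Several ideas are borrowed. Lemma 2.1 is a variant of the path constructions of [L-S] and [H-P-V]. Imitation is used in [B] and [R], and the encoding of a path by well separated vectors follows [R]. The step that gives the sharp constant is the amplification in Lemma 2.2, combined with the concave imitation payoff of Lemma 2.3.

## 2 Ky Fan type inequality of mixed kind without compactness

Throughout, $H$ is a real Hilbert space with closed unit ball $B$. Lipschitz constants of functions of two variables refer to the distance $\|x-x'\|+\|y-y'\|$. Put $\mathbf N=\{0,1,\dots\}$, and let $P$ be the set of nonnegative sequences $p=(p_n)_{n\in\mathbf N}$ with $\sum_n p_n\le1$.

**Lemma 2.1** *There is a mapping $\theta:P\to[0,1]^{\mathbf N}$, Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, such that for every $p\in P$:*

- (i) *$\theta(p)$ has at most three nonzero coordinates, and one of them equals $1$;*
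- (ii) *$\sum_n\theta_n(p)p_n\le 15/16$;*
- (iii) *if $p$ is supported in $\{0,\dots,i\}$, then $\theta(p)$ is supported in $\{0,\dots,i+2\}$.*

**Proof.** For real $s\ge0$ let $\Gamma(s)$ be the probability vector with $\Gamma(s)_n=(1-|s-n|)_+$. Put $m=m(p)=\max_n(p_n+p_{n+1})$.

Suppose that $m>3/4$. The vector $q$ with $q_n=(p_n-1/4)_+$ is then supported on at most two consecutive integers, and $\|q\|_1>1/4$. Hence $q/\|q\|_1=\Gamma(s)$ for a unique $s=s(p)$, and
$$p_n>1/4\quad\text{for every }n\in\operatorname{supp}\Gamma(s).\tag{1}$$

Let $\lambda(m)$ be $0$ for $m\le13/16$, be $1$ for $m\ge14/16$, and be affine in between. Let $h(m)$ be $-2$ for $m\le14/16$, be $2$ for $m\ge15/16$, and be affine in between. Define
$$\omega(p)=\lambda(m)\,\Gamma\big((s+h(m))_+\big)+(1-\lambda(m))\,\Gamma(0)$$
if $m>3/4$, and $\omega(p)=\Gamma(0)$ otherwise. Put $\theta_n(p)=\min\{1,3\omega_n(p)\}$.

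Since $\omega(p)$ is a probability vector with at most three nonzero coordinates, (i) holds. Every nonzero index in its support is at most $\lceil s\rceil+2$, so (1) gives (iii).

For (ii) we bound the mass of $p$ on $J=\operatorname{supp}\omega(p)$.

- If $m\ge15/16$, then $J=\operatorname{supp}\Gamma(s+2)$ misses $\operatorname{supp}\Gamma(s)$. By (1) the mass is at most $3/4$.
- If $3/4<m<14/16$ and $s>2$, then $J\subset\{0\}\cup\operatorname{supp}\Gamma(s-2)$. This set also misses $\operatorname{supp}\Gamma(s)$, and the mass is at most $3/4$.
- In all other cases $m<15/16$ and $J$ lies in two consecutive integers, so the mass is at most $m$.

It remains to check the Lipschitz property. The function $m$ is 2-Lipschitz. On $\{m>3/4\}$ we have $\|q-q'\|_1\le4\|p-p'\|_\infty$, whence $\|\Gamma(s)-\Gamma(s')\|_1\le32\|p-p'\|_\infty$. If the left side is less than $2$, the two supports meet, so they lie in three consecutive integers. Comparing means then gives $|s-s'|\le\|\Gamma(s)-\Gamma(s')\|_1$.

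Since $\Gamma$, $\lambda$ and $h$ are Lipschitz, $\omega$ is locally Lipschitz on $\{m>3/4\}$ with an absolute constant. It is constant on $\{m<13/16\}$. These two relatively open sets cover the convex set $P$, so $\omega$ and $\theta$ are Lipschitz. ■

We now iterate $\theta$ in order to replace $15/16$ by an arbitrarily small number. Fix $\beta\in(0,1)$ and put $\kappa=31/32$. Choose an integer $N$ with $3\kappa^N\le\beta^2$, and put
$$\zeta=\frac{\kappa^N}{32\cdot3^{N+1}},\qquad M=N3^N.$$

Let $A$ be a finite or countable alphabet. Assume that unit vectors $u_w\in H$ are given for all words $w$ of lengths $1,\dots,N$, with
$$|\langle u_w,u_{w'}\rangle|\le\zeta/N\quad\text{for }w\ne w'.\tag{2}$$
For $w\in A^N$ let $U_w$ be the average of the vectors $u_{w'}$ over the $N$ nonempty prefixes $w'$ of $w$. Let $K_0$ be the convex hull of the $U_w$, and let $K\subset B$ be its closure. If $A$ is finite, then $K=K_0$.

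Write $y\in K_0$ as a convex combination $\sum\mu(w)U_w$, and let $\mu[w']$ be the total weight of the words with prefix $w'$. By (2),
$$\big|N\langle y,u_{w'}\rangle-\mu[w']\big|\le\zeta.\tag{3}$$
Let $S(y)$ be the set of last letters of the words $w'$ with $N\langle y,u_{w'}\rangle\ge2\zeta$. Such words have $\mu[w']\ge\zeta$, so
$$|S(y)|\le N/\zeta.\tag{4}$$

A *path* is an injection $\sigma:I\to A$, where $I=\mathbf N$ if $A$ is infinite, and $I=\{0,\dots,R\}$ with $R\ge2$ if $A$ is finite. A point $y\in K$ is *regular* for $\sigma$ if either $I=\mathbf N$ or $\sigma^{-1}(S(y))\subset\{0,\dots,R-2\}$.

**Lemma 2.2** *For every path $\sigma$ there is a function $\chi_\sigma:K\times K\to[0,1]$, Lipschitz with a constant depending only on $\beta$, such that:*

- (i) *$\chi_\sigma(\cdot,y)$ is affine and $M$-Lipschitz, and $\chi_\sigma(y,y)\le\beta^2$, for every $y\in K$;*
- (ii) *$\sup_{x\in K}\chi_\sigma(x,y)\ge1-\beta$ for every regular $y$;*
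- (iii) *if $A$ is finite, two paths $\sigma,\sigma'$ on $I$ agree on $\{0,\dots,i+2\}\subset I$, and both $\sigma^{-1}(S(y))$ and $\sigma'^{-1}(S(y))$ lie in $\{0,\dots,i\}$, then $\chi_\sigma(\cdot,y')=\chi_{\sigma'}(\cdot,y')$ for all $y'\in K$ near $y$.*

**Proof.** Let $y\in K_0$ be represented by $\mu$. Put $\hat y(w)=(N\langle y,u_w\rangle-2\zeta)_+$. By (3),
$$\mu[w]-3\zeta\le\hat y(w)\le\mu[w].\tag{5}$$

We define functions $\tau_j:A^j\to[0,1]$, which depend on $y$ but not on $\mu$. Let $\tau_0=1$ on the empty word. Given $\tau_j$ with $j<N$, put
$$p^j_n=\kappa^{-j}\sum_{w\in A^j}\tau_j(w)\,\hat y(w\sigma(n)),\qquad \tau_{j+1}(w\sigma(n))=\tau_j(w)\,\theta_n(p^j)\qquad(n\in I).$$
Here $w\sigma(n)$ is the word $w$ followed by the letter $\sigma(n)$. All other coordinates of $p^j$ and all other values of $\tau_{j+1}$ are zero.

We claim that $\tau_j$ is well defined, has at most $3^j$ nonzero values, and satisfies
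$$\sum_{w\in A^j}\tau_j(w)\mu[w]\le\kappa^j.\tag{6}$$
This is clear for $j=0$. Assume it for some $j<N$. By (5), (6) and the injectivity of $\sigma$ we have $p^j\in P$. So $\tau_{j+1}$ is defined and has at most $3^{j+1}$ nonzero values. By (5) and Lemma 2.1(ii),
$$\sum_{w\in A^{j+1}}\tau_{j+1}(w)\mu[w]\le\kappa^j\sum_n\theta_n(p^j)p^j_n+3^{j+2}\zeta\le\frac{15}{16}\kappa^j+\frac1{32}\kappa^j=\kappa^{j+1}.$$
This proves the claim.

Mark by primes the objects belonging to a second point $y'\in K_0$. Then
$$\|p^j-p'^j\|_\infty\le\kappa^{-j}\big(\|\tau_j-\tau_j'\|_1+3^jN\|y-y'\|\big),$$
$$\|\tau_{j+1}-\tau'_{j+1}\|_1\le3\|\tau_j-\tau'_j\|_1+3^j\|\theta(p^j)-\theta(p'^j)\|_1.$$
Therefore the mapping $\psi(y)=N\sum_{w\in A^N}\tau_N(w)u_w$ is Lipschitz with a constant depending only on $\beta$. Also $\|\psi(y)\|\le M$. Define
$$\chi_\sigma(x,y)=\frac{\langle x,\psi(y)\rangle+\kappa^N}{1+2\kappa^N}.$$

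If $x\in K_0$ is represented by $\nu$, then (3) gives
$$\Big|\langle x,\psi(y)\rangle-\sum_{w\in A^N}\tau_N(w)\nu(w)\Big|\le3^N\zeta\le\kappa^N.\tag{7}$$
The sum lies in $[0,1]$, hence so does $\chi_\sigma(x,y)$. Taking $x=y$ and using (6), we get $\chi_\sigma(y,y)\le3\kappa^N\le\beta^2$.

If $y$ is regular, every $\theta(p^j)$ is supported in $I$. For finite $I$ this follows from Lemma 2.1(iii), because $p^j$ is supported in $\sigma^{-1}(S(y))$. By Lemma 2.1(i) there is then a word $w$ with $\tau_N(w)=1$, and (7) gives $\chi_\sigma(U_w,y)\ge1/(1+2\kappa^N)\ge1-\beta$. Thus (i) and (ii) hold on $K_0$. If $A$ is infinite, they pass to $K$ when $\chi_\sigma$ is extended by continuity.

In (iii) there are finitely many words, so $S(y')\subset S(y)$ for all $y'$ near $y$. Run the construction at such a point $y'$ for both paths. If they give the same $\tau_j$, they give the same $p^j$, supported in $\{0,\dots,i\}$. By Lemma 2.1(iii) they then give the same $\tau_{j+1}$. Induction proves (iii). ■

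The second function measures how large a share of $x$ is contained in $y$. It does not depend on the path.

**Lemma 2.3** *For $x,y\in K$ put*
$$\varphi(x,y)=\sup\Big\{t-\frac M\beta\|y-tx-(1-t)z\|:\ t\in[0,1],\ z\in K\Big\}.$$
*Then $\varphi$ takes values in $[0,1]$, is $(M/\beta)$-Lipschitz and is concave in $y$. Moreover $\varphi(x,x)=1$, and for every path $\sigma$*
$$\min\{\varphi(x,y),\chi_\sigma(x,y)\}\le\beta\qquad\forall x,y\in K.\tag{8}$$

**Proof.** The Lipschitz bound and the inequality $\varphi\le1$ are clear. The choice $t=0$, $z=y$ gives $\varphi\ge0$, and $t=1$ gives $\varphi(x,x)=1$.

The set $\{(t,v):t\in[0,1],\ v\in(1-t)K\}$ is convex, and $t-(M/\beta)\|y-tx-v\|$ is jointly concave in $(y,t,v)$. Hence $\varphi(x,\cdot)$ is concave.

Suppose that $\chi_\sigma(x,y)\ge\beta$. Since $\chi_\sigma(\cdot,y)$ is affine, nonnegative and $M$-Lipschitz, for all $t$ and $z$ we have
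$$\beta^2\ge\chi_\sigma(y,y)\ge t\beta-M\|y-tx-(1-t)z\|.$$
Dividing by $\beta$, we obtain $\varphi(x,y)\le\beta$. ■

**Theorem 2.4 (Failure of the inequality of mixed kind).** *Let $H$ be infinite-dimensional and $\beta\in(0,1)$. There are a nonempty closed convex set $K\subset B$ and Lipschitz functions $\varphi,\chi:K\times K\to[0,1]$, with $\varphi(x,\cdot)$ concave and $\chi(\cdot,y)$ affine, such that $\min\{\varphi,\chi\}\le\beta$ everywhere, while*
$$\min\Big\{\sup_{y\in K}\varphi(x_0,y),\ \sup_{x\in K}\chi(x,y_0)\Big\}\ge1-\beta\qquad\forall x_0,y_0\in K.$$

**Proof.** Apply Lemmas 2.2 and 2.3 with $A=\mathbf N$, $\sigma(n)=n$ and orthonormal vectors $u_w$. Every point is regular. ■

For a compact $K$, [G-T, Proposition 2.1] would make the last minimum at most $\beta$ for some $x_0,y_0$. The example also limits noncompact versions of the Nash equilibrium theorem [G-T, Theorem 4.6]. The game in which $x$ maximizes $\chi$ and $y$ maximizes $\varphi$ has payoffs in $[0,1]$, and at every point one player has regret at least $1-2\beta$.

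## 3 Minimax theorems

From now on $X,Y\subset B$ are nonempty closed convex sets. We use the following form of the two-function theorem ([F], [S, Theorem 1.4]). *If $X,Y$ are compact, $f\le g$ are continuous real functions on $X\times Y$, each $f(x,\cdot)$ is quasiconcave and each $g(\cdot,y)$ is quasiconvex, then $\min_x\max_yf\le\max_y\min_xg$.*

**Proposition 3.1** *Let $f,g$ be as above, without compactness of $X$ and $Y$, and assume that $g\le f+\delta$. Then*
$$\inf_{x\in X}\sup_{y\in Y}f(x,y)\le\sup_{y\in Y}\inf_{x\in X}g(x,y)+\delta.$$

**Proof.** Otherwise choose $t$ with $\sup_y\inf_xg<t<\inf_x\sup_yf-\delta$. The sets $\{x\in X:g(x,y)\le t+\delta\}$, $y\in Y$, are weakly compact and have empty intersection. Finitely many of them already have empty intersection. Let $Y'$ be the convex hull of the corresponding points $y$. Then $\max_{y\in Y'}f(x,y)>t$ for every $x\in X$.

By compactness of $Y'$ there is a polytope $X'\subset X$ with $\min_{x\in X'}g(x,y)<t$ for every $y\in Y'$. This contradicts the two-function theorem on $X'\times Y'$. ■

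**Definition 3.2** *A $(\delta,L)$-pair consists of $L$-Lipschitz functions $f,g:X\times Y\to\mathbf R$ such that each $f(x,\cdot)$ is concave, each $g(\cdot,y)$ is convex, and $f\le g\le f+\delta$. Its regret and its gap at $(x,y)$ are*
$$r(x,y)=\max\Big\{g(x,y)-\inf_Xg(\cdot,y),\ \sup_Yf(x,\cdot)-f(x,y)\Big\},$$
$$\gamma(x,y)=\sup_Yf(x,\cdot)-\inf_Xg(\cdot,y).$$

An algorithm knows $X$ and $Y$, and learns about the pair by querying an oracle at points of $X\times Y$. We count only queries, as in [N-Y].

The *first-order oracle* returns $f(x,y)$, $g(x,y)$, the subgradient of least norm of $g(\cdot,y)$ at $x$, and the supergradient of least norm of $f(x,\cdot)$ at $y$. These vectors have norm at most $L$, since an $L$-Lipschitz convex function on a convex set has an $L$-Lipschitz convex extension to $H$.

An oracle is *local* if it gives the same answer at $(x,y)$ for two pairs $(f,g)$ and $(f',g')$ whenever $f=f'$ on $U\times Y$ and $g=g'$ on $X\times V$, for some neighbourhoods $U$ of $x$ and $V$ of $y$. A local oracle may thus return derivatives of all orders and exact best replies.

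**Theorem 3.3 (Dimension-free upper bound).** *Let $\delta\ge0$ and $0<\eta\le L$. There is a deterministic algorithm which, for every $(\delta,L)$-pair, makes $O((L/\eta)^5)$ first-order queries and finds a point with $r\le\delta+\eta$ and $\gamma\le\delta+\eta$. The implied constant is absolute.*

**Proof.** We play online gradient descent [Z] against approximate best replies, in the spirit of [F-S].

Put $\xi=\eta/3$ and $T=\lceil4L^2/\xi^2\rceil$. Let $h_1,\dots,h_T$ be convex functions on $X$, where $h_t$ may be chosen after $x_t$. Starting from any $x_1\in X$, let $x_{t+1}$ be the projection on $X$ of $x_t-(\xi/L^2)s_t$, where $s_t$ is a subgradient of $h_t$ at $x_t$ with $\|s_t\|\le L$. For $x\in X$,
$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2-\frac{2\xi}{L^2}\big(h_t(x_t)-h_t(x)\big)+\frac{\xi^2}{L^2}.$$
Summation gives
$$\frac1T\sum_{t=1}^T\big(h_t(x_t)-h_t(x)\big)\le\xi\qquad\forall x\in X.\tag{9}$$
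In particular, apply this procedure on $Y$ to the fixed function $-f(x,\cdot)$ and take the best iterate. With $T$ queries we get a point $y(x)$ such that $f(x,y(x))\ge\sup_Yf(x,\cdot)-\xi$.

The algorithm maintains a number $v$ and a point $\bar y\in Y$ with
$$f(x,\bar y)\ge v-\delta\qquad\forall x\in X.\tag{10}$$
Initially choose any $(x^0,\bar y)$ and put $v=v_0=g(x^0,\bar y)-2L$.

A phase has at most $T$ steps. At step $t$, compute $y(x_t)$ and choose $y_t\in\{\bar y,y(x_t)\}$ with the larger value of $g(x_t,\cdot)$. If $g(x_t,y_t)\le v+2\xi$, stop and output $(x_t,\bar y)$. Otherwise make a gradient step with $h_t=g(\cdot,y_t)$.

If the phase ends without stopping, (9) and concavity give
$$f\Big(x,\frac1T\sum_ty_t\Big)\ge\frac1T\sum_tg(x,y_t)-\delta\ge v+\xi-\delta\qquad\forall x\in X.$$
So (10) remains true when $\bar y$ is replaced by $\frac1T\sum_t y_t$ and $v$ by $v+\xi$. We then begin a new phase. Since $g\le v_0+6L$ everywhere, there are $O(L/\xi)$ phases. Each uses at most $T(T+2)$ queries.

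At the output, both $g(x_t,\bar y)$ and $\sup_Yf(x_t,\cdot)$ are at most $v+3\xi$. By (10), both $f(x_t,\bar y)$ and $\inf_Xg(\cdot,\bar y)$ are at least $v-\delta$. Hence $r$ and $\gamma$ are at most $\delta+3\xi$. ■

For the lower bounds we extend the functions of Section 2 from $K$ to the ball. Let $\pi$ be the metric projection on $K$.

**Lemma 3.4** *Let $\varepsilon\in(0,1)$ and $\delta>0$, and use the construction of Section 2 with $\beta=\varepsilon/7$. For every path $\sigma$ there is a $(\delta,\delta L_\varepsilon)$-pair $(f,g_\sigma)$ on $B\times B$, where $L_\varepsilon$ depends only on $\varepsilon$, such that:*

- (i) *$f$ does not depend on $\sigma$, and $g_\sigma(\cdot,y)$ depends on $\sigma$ only through $\chi_\sigma(\cdot,\pi y)$;*
- (ii) *$\min\{r(x,y),\gamma(x,y)\}>(1-\varepsilon)\delta$ whenever $\pi y$ is regular.*

**Proof.** Put $g_0=1+\beta-\chi_\sigma$. By (8), $0\le g_0-\varphi\le1+\beta$. Let $L_0$ be a Lipschitz constant for $\varphi$ and $g_0$ which depends only on $\beta$. Put $\Lambda=L_0^2/(4\beta)$ and $\rho(x)=\|x-\pi x\|$, and define
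$$\tilde f(x,y)=\sup_{y'\in K}\big[\varphi(\pi x,y')-\Lambda\|y-y'\|^2\big]+\Lambda\rho(x)^2-\beta,$$
$$\tilde g(x,y)=\inf_{x'\in K}\big[g_0(x',\pi y)+\Lambda\|x-x'\|^2\big]-\Lambda\rho(y)^2+\beta.$$
Both functions are $(L_0+4\Lambda)$-Lipschitz on $B\times B$. The first bracket is jointly concave in $(y,y')$, so $\tilde f(x,\cdot)$ is concave. Similarly, $\tilde g(\cdot,y)$ is convex.

For $x'\in K$ we have $\|x-x'\|^2\ge\rho(x)^2+\|\pi x-x'\|^2$. Also $L_0s-\Lambda s^2\le\beta$ for every real $s$. With $D=\Lambda(\rho(x)^2-\rho(y)^2)$, it follows that
$$\begin{aligned}\varphi(\pi x,\pi y)-\beta&\le\tilde f(x,y)-D\le\varphi(\pi x,\pi y),\\ g_0(\pi x,\pi y)&\le\tilde g(x,y)-D\le g_0(\pi x,\pi y)+\beta.\end{aligned}\tag{11}$$
Thus $0\le\tilde g-\tilde f\le1+3\beta$.

Let $\pi y$ be regular. Restrict the supremum and the infimum below to $K$. Then (11), Lemma 2.2(ii) and $\varphi(\pi x,\pi x)=1$ give
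$$\sup_B\tilde f(x,\cdot)\ge1-\beta+\Lambda\rho(x)^2,\qquad\inf_B\tilde g(\cdot,y)\le3\beta-\Lambda\rho(y)^2.$$
So the gap of $(\tilde f,\tilde g)$ at $(x,y)$ is at least $1-4\beta$. By (11) and (8), the regret is at least
$$\max\{1-2\beta-\chi_\sigma(\pi x,\pi y),\ 1-\beta-\varphi(\pi x,\pi y)\}\ge1-3\beta.$$
Obtain $f$ and $g_\sigma$ by multiplying $\tilde f$ and $\tilde g$ by $\delta/(1+3\beta)$. Property (i) is clear from the formulas, and (ii) follows from $(1-4\beta)/(1+3\beta)>1-7\beta$. ■

**Theorem 3.5 (Sharpness in infinite dimensions).** *Let $H$ be infinite-dimensional, $\varepsilon\in(0,1)$ and $\delta>0$. There is a $(\delta,\delta L_\varepsilon)$-pair on $B\times B$ with $\min\{r,\gamma\}>(1-\varepsilon)\delta$ everywhere. In particular,*
$$\inf_{x\in B}\sup_{y\in B}f(x,y)\ge\sup_{y\in B}\inf_{x\in B}g(x,y)+(1-\varepsilon)\delta.$$

**Proof.** Apply Lemma 3.4 with $A=\mathbf N$, $\sigma(n)=n$ and orthonormal vectors $u_w$. ■

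Thus the coefficient of $\delta$ cannot be lowered in Proposition 3.1 or in Theorem 3.3. In finite dimensions the path must end, but its end can be hidden.

**Theorem 3.6 (Exponential lower bound).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Let $\delta>0$, $d\ge d_0$ and $X=Y=B\subset\mathbf R^d$. For every randomized algorithm making at most $e^{cd}$ queries to a local oracle, there is a $(\delta,\delta L_\varepsilon)$-pair on which its output satisfies $\min\{r,\gamma\}>(1-\varepsilon)\delta$ with probability at least $1-e^{-cd}$.*

**Proof.** Take the numbers $N$ and $\zeta$ belonging to $\beta=\varepsilon/7$, and put
$$c=\frac{\zeta^2}{20N^3},\qquad|A|=\lfloor e^{4cd}\rfloor,\qquad Q=\lfloor e^{cd}\rfloor,\qquad R=2Q+2.$$
For large $d$ the number of words is at most $N|A|^N\le\exp(\zeta^2d/(4N^2))$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate (2) with probability at most $2\exp(-\zeta^2d/(2N^2))$. By the union bound, a family $(u_w)$ satisfying (2) exists. Fix one.

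Choose a uniformly random path $\sigma:\{0,\dots,R\}\to A$, and take the pair $(f,g_\sigma)$ of Lemma 3.4. Consider first a deterministic algorithm. We may assume that it makes exactly $Q$ queries $(x_i,y_i)$. Denote its output by $(x_{Q+1},y_{Q+1})$. For $1\le i\le Q+1$ let $E_i$ be the event
$$\sigma^{-1}(S(\pi y_i))\subset\{0,\dots,2i-2\}.$$

Suppose that two paths agree on $\{0,\dots,2i-2\}$ and both satisfy $E_1,\dots,E_{i-1}$. We claim that they produce the same $i$-th point. The first point does not depend on the path. If the two runs agree up to the $j$-th query, where $j<i$, then Lemma 2.2(iii) applies at $\pi y_j$ with the index $2j-2$. By Lemma 3.4(i), continuity of $\pi$ and locality of the oracle, the $j$-th answers agree. The claim follows by induction.

Now condition on $\sigma(0),\dots,\sigma(2i-2)$. By the claim, on $E_1\cap\dots\cap E_{i-1}$ the set $S(\pi y_i)$ equals one fixed set, which has at most $N/\zeta$ letters by (4). Given only this initial segment, each later letter of $\sigma$ is uniform on at least $|A|-R$ letters. Hence the probability that $E_i$ is the first event to fail is at most $RN/(\zeta(|A|-R))$. Some $E_i$ therefore fails with probability at most
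$$\frac{(Q+1)RN}{\zeta(|A|-R)}=O(e^{-2cd}),$$
which is at most $e^{-cd}$ for large $d$.

If no $E_i$ fails, then $\pi y_{Q+1}$ is regular, since $2Q=R-2$. Lemma 3.4(ii) then applies to the output.

For a randomized algorithm, average this bound over its random choices, and fix a path for which the probability of the exceptional event is at most the average. ■

## 4 Loose saddle point theorems

Let $Z$ be a Banach space, $C\ne Z$ a closed convex cone in $Z$, and $k^0\in\operatorname{int}C$. Following [G-T, Definition 4.1], a multifunction $G$ is *$C$-convex* if
$$\lambda G(x)+(1-\lambda)G(x')\subset G(\lambda x+(1-\lambda)x')+C$$
for all $x,x'$ and $\lambda\in[0,1]$. It is *$C$-concave* if it is $(-C)$-convex.

**Definition 4.1** *Let $\mathcal F_\delta(X,Y)$ be the class of multifunctions $F:X\times Y\to2^Z$ with nonempty compact images such that:*

- (i) *$F$ is Lipschitz for the Hausdorff distance;*
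- (ii) *each $F(\cdot,y)$ is $C$-convex and each $F(x,\cdot)$ is $C$-concave;*
- (iii) *the images have width at most $\delta$, that is, $F(x,y)-F(x,y)\subset\delta k^0-C$.*

*For $\alpha\ge0$, a point $(x_0,y_0)$ is an $\alpha$-loose saddle point of $F$ if there are $z_1,z_2\in F(x_0,y_0)$ with*
$$(z_1-\alpha k^0-\operatorname{int}C)\cap F(x,y_0)=\emptyset\quad\forall x\in X,$$
$$(z_2+\alpha k^0+\operatorname{int}C)\cap F(x_0,y)=\emptyset\quad\forall y\in Y.$$

When $X$ and $Y$ are compact, [G-T, Theorem 4.7] gives a $0$-loose saddle point for every $F\in\mathcal F_\delta(X,Y)$.

Fix $z^*\in Z^*$ with $z^*\ge0$ on $C$ and $z^*(k^0)=1$. Such a functional exists by separation, and it is positive on $\operatorname{int}C$. For a multifunction $F$ put
$$g(x,y)=\min z^*(F(x,y)),\qquad f(x,y)=\max z^*(F(x,y))-\delta.\tag{12}$$

**Lemma 4.2** (a) *If $F\in\mathcal F_\delta(X,Y)$, then (12) is a $(\delta,L)$-pair for some $L$. Every point with $r\le\alpha$ is an $\alpha$-loose saddle point of $F$.*

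(b) *If $(f,g)$ is a $(\delta,L)$-pair, then*
$$F(x,y)=\{tk^0:\ g(x,y)\le t\le f(x,y)+\delta\}$$
*belongs to $\mathcal F_\delta(X,Y)$ and is $L\|k^0\|$-Lipschitz. Its $\alpha$-loose saddle points are exactly the points with $r\le\alpha$.*

**Proof.** (a) Apply $z^*$ in Definition 4.1. Condition (i) makes $f$ and $g$ Lipschitz, (ii) makes $g(\cdot,y)$ convex and $f(x,\cdot)$ concave, and (iii) gives $0\le g-f\le\delta$.

Let $r(x_0,y_0)\le\alpha$. Let $z_1$ minimize and $z_2$ maximize $z^*$ on $F(x_0,y_0)$. A point of $F(x,y_0)$ in $z_1-\alpha k^0-\operatorname{int}C$ would give $g(x,y_0)<g(x_0,y_0)-\alpha$, which is impossible. Likewise, a point of $F(x_0,y)$ in $z_2+\alpha k^0+\operatorname{int}C$ would give $f(x_0,y)>f(x_0,y_0)+\alpha$.

(b) The interval $[g,f+\delta]$ is nonempty and has length at most $\delta$. Its endpoints are $L$-Lipschitz, the lower one is convex in $x$, and the upper one is concave in $y$. Hence $F\in\mathcal F_\delta(X,Y)$, and (12) recovers the given pair. By (a), points with $r\le\alpha$ are $\alpha$-loose saddle points.

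Conversely, let $z_1=t_1k^0$ and $z_2=t_2k^0$ be as in Definition 4.1. Since $tk^0\in\operatorname{int}C$ for $t>0$, we have for all $x$ and $y$
$$g(x,y_0)\ge t_1-\alpha\ge g(x_0,y_0)-\alpha,$$
$$f(x_0,y)+\delta\le t_2+\alpha\le f(x_0,y_0)+\delta+\alpha.$$
So $r(x_0,y_0)\le\alpha$. ■

**Theorem 4.3 (Threshold for loose saddle points).** *Let $\delta>0$ and $\varepsilon\in(0,1)$, and let $L_\varepsilon$, $c$ and $d_0$ be as in Section 3.*

- (a) *Let $X,Y$ be nonempty closed convex subsets of the unit ball of a Hilbert space. Every $F\in\mathcal F_\delta(X,Y)$ has a $(\delta+\eta)$-loose saddle point for every $\eta>0$. If the functions (12) are $L$-Lipschitz and $\eta\le L$, such a point can be found with $O((L/\eta)^5)$ first-order queries to them.*
- (b) *If $B$ is the unit ball of an infinite-dimensional Hilbert space, some $F\in\mathcal F_\delta(B,B)$ has no $(1-\varepsilon)\delta$-loose saddle point.*
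- (c) *Let $B$ be the unit ball of $\mathbf R^d$, $d\ge d_0$. Consider a randomized algorithm making at most $e^{cd}$ queries, each answered from the germ of $F$ at the queried point. For some $F\in\mathcal F_\delta(B,B)$ it finds a $(1-\varepsilon)\delta$-loose saddle point with probability at most $e^{-cd}$.*

*In (b) and (c), $F$ can be taken $\delta L_\varepsilon\|k^0\|$-Lipschitz, with segments of the line $\mathbf Rk^0$ as images.*

**Proof.** Part (a) follows from Lemma 4.2(a) and Theorem 3.3. Parts (b) and (c) follow from Lemma 4.2(b), applied to the pairs of Theorems 3.5 and 3.6. In (c), the germ of $F$ is determined by the germs of $f$ and $g$, so the oracle is local. ■

The exponential order in (c) is also correct. For $0<h\le1$, the ball of $\mathbf R^d$ has an $h$-net with at most $(3/h)^d$ points. The values of a $(\delta,L)$-pair on the square of this net determine $r$ there up to $Lh$. The function $r$ is $2L$-Lipschitz, and it vanishes somewhere by [G-T, Theorem 4.7] and Lemma 4.2(b). A search over the net therefore finds a point with $r=O(Lh)$. So, for fixed $\varepsilon$ and $L=\delta L_\varepsilon$, the first-order query complexity is $e^{\Theta(d)}$ at the error $(1-\varepsilon)\delta$, and is bounded independently of $d$ at the error $(1+\varepsilon)\delta$.

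## REFERENCES

- [B] Y. Babichenko, *Query complexity of approximate Nash equilibria*, arXiv:1306.6686.
- [B-C-C-H] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, *Min-max optimization requires exponentially many queries*, arXiv:2605.13806.
- [B-S] Y. Benyamini, Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. 88 (1983), 439–445.
- [F] K. Fan, *Sur un théorème minimax*, C. R. Acad. Sci. Paris 259 (1964), 3925–3928.
- [F-S] Y. Freund, R. E. Schapire, *Adaptive game playing using multiplicative weights*, Games Econom. Behav. 29 (1999), 79–103.
- [G-T] P. Gr. Georgiev, T. Tanaka, *Minimax theorems for vector-valued multifunctions*, RIMS Kôkyûroku 1187 (2001).
- [H-P-V] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989), 379–416.
- [K-K] I.-S. Kim, Y.-T. Kim, *Loose saddle points of set-valued maps in topological vector spaces*, Appl. Math. Letters 12 (1999), 21–26.
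- [L-S] P. K. Lin, Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. 93 (1985), 633–639.
- [L-V] D. T. Luc, C. Vargas, *A saddle point theorem for set-valued maps*, Nonlinear Anal. 18 (1992), 1–7.
- [N-Y] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
- [P-V-Z] C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, M. Zampetakis, *The computational complexity of multi-player concave games and Kakutani fixed points*, arXiv:2207.07557.
- [R] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, arXiv:1606.04550.
- [S] S. Simons, *Two-function minimax theorems and variational inequalities for functions on compact and noncompact sets, with some comments on fixed-point theorems*, Proc. Symp. Pure Math. 45 (1986), Part 2, 377–392.
- [Z] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, Proc. 20th International Conference on Machine Learning, 2003, 928–936.
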